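# The Exact Signal Threshold for Consistent Model Selection in High-Dimensional Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of responses $p$ is comparable to the sample size $n$, the AIC, BIC and $C_p$ rules identify the true regression model only if the noncentrality of every true variable is at least of order $n$. We ask how much signal is needed by *any* rule when the error covariance matrix is completely unknown. For $k$ nearly orthogonal predictors, of which a sparse set of $k_*$ are true, the answer is
$$2\sqrt{p/(1-p/n)}\,\big(\sqrt{\log k}+\sqrt{\log k_*}\big),$$
and the constant is exact. More generally, we find the threshold for a log-determinant measure of signal, allowing $k_*$ to be proportional to $n$. Above it, an explicit information criterion is consistent for every design. Below it, the minimax probability of correct selection tends to zero, already for orthogonal and Gaussian designs. The customary condition $k+p<n$ is unnecessary, and $k$ may grow almost exponentially in $p$. The real barrier is $k_*+p=n$, beyond which no amount of signal suffices. In the proportional regime, the same constant is attained under sub-Gaussian errors if the leverages are small.

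*MSC2020 subject classifications:* Primary 62J05, 62C20; secondary 62H12, 60B20

*Keywords:* Exact recovery; Information criterion; Minimax threshold; Multi-response regression; Unknown covariance; Variable selection

## 1. Introduction

Consider $n$ observations on $p$ responses and $k$ predictors, related by the multivariate linear regression model
$$Y=X\Theta+E\Sigma^{1/2}.\tag{1.1}$$
The $n\times k$ design $X=(x_1,\dots,x_k)$ is non-random, and $E$ has independent standardized entries. The $k\times p$ matrix $\Theta=(\theta_1,\dots,\theta_k)'$ and the positive definite matrix $\Sigma$ are unknown. The task is to identify the true model $j_*=\{i:\theta_i\ne0\}$, of size $k_*$, among subsets $j$ of $\omega=\{1,\dots,k\}$.

Let $P_j$ be the projection onto the span of $X_j=(x_i,\,i\in j)$, and put
$$Q_j=I_n-P_j,\qquad n\hat\Sigma_j=Y'Q_jY.$$
AIC and BIC minimize $n\log|\hat\Sigma_j|$ plus a penalty of $2p$ or $p\log n$ per variable. Mallows's $C_p$ uses a trace in place of the log-determinant.

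Fujikoshi et al. (2014) and Yanagihara et al. (2015) discovered that AIC and $C_p$ can be consistent when $p$ grows with $n$. Bai et al. (2022), our starting point, studied the three rules in the "3L" framework, where $p/n\to c>0$, $k/n\to\alpha$ and $\alpha+c<1$. For a fixed true model, polynomially many candidates and errors with four moments, they determined when each rule is strongly consistent. Each rule needs noncentralities of order at least $n$.

Other rules have been proposed. Yanagihara (2019) centred the penalty at the null limit of the log-determinant; see also Kono and Kubokawa (2022). Oda and Yanagihara (2020) and Bai et al. (2023) gave sufficient conditions for rules that delete one variable at a time from the full model, which requires $k+p<n$. Koner and Williams (2023) proved consistency of a fiducial procedure that allows $k>n$.

These results describe particular rules. They do not say how weak a signal can be recovered, nor whether the condition $\alpha+c<1$ belongs to the problem or to the rules. Lower bounds are available when the noise is white. See Kolar et al. (2011) and Butucea et al. (2023) for group selection, and Ingster and Stepanova (2014) for an exact constant in a sequence model. To our knowledge, no sharp threshold is known when the $p(p+1)/2$ entries of $\Sigma$ are nuisance parameters and $p$ is comparable to $n$.

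We determine this threshold and attain it by the criterion
$$D_j=T_j+(1+\varepsilon)\sqrt{2\log k}\,\sum_{t=1}^{|j|}\sigma_t,\tag{1.2}$$
where $\varepsilon\in(0,1)$ is fixed and
$$T_j=\log|n\hat\Sigma_j|-\sum_{l=1}^p\log(n-|j|-l+1),\qquad \sigma_t^2=\frac{2p}{(n-t)(n-t-p)}.$$
Under normality, $e^{T_j}$ is unbiased for $|\Sigma|$ in any correct model. The number $\sigma_t$ is approximately the standard deviation of the change in $T_j$ caused by one spurious variable at model size $t$.

The paper makes two contributions. First, (1.2) is consistent above the threshold for every design, without knowledge of $k_*$ and without eigenvalue conditions. The proof exposes the responses one at a time, which gives bounds accurate enough to compare exponentially many models at the scale of their fluctuations. Second, no rule does better. This identifies the exact price of not knowing $\Sigma$.

Several ideas are borrowed. Measuring signal per omitted variable follows Shen et al. (2012) and Guo et al. (2020), who treat one response up to constant factors. The reduction by the triangular group, and the form of the weights in our prior, come from the work of Giri and Kiefer (1964) on Hotelling's test. The two-level union bound in Lemma 5.2 is in the spirit of Derrida (1985). The counting step in Section 5.3 adapts the converse of Verdú and Han (1994).

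Section 2 fixes notation and conditions. Section 3 states the results and Section 4 illustrates them. The theorems are proved in Section 5, using four lemmas that are proved in Section 6. Section 7 concludes.

## 2. Notation and Statements of Conditions

All quantities may depend on $n$, and limits are taken as $n\to\infty$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. From now on, $c$ and $C$ denote positive constants that may change from line to line.

The candidate set is $J=\{j\subseteq\omega:|j|\le r\}$, where $1\le k_*\le r\le k$, and $\hat j_D$ minimizes $D_j$ over $J$. For a candidate $j$, write
$$m=|j\setminus j_*|,\qquad s=|j_*\setminus j|,\qquad q=m+s$$
for its numbers of spurious, missing and misclassified variables. Define
$$\Omega_j=\Sigma^{-1/2}\Theta'X'Q_jX\Theta\Sigma^{-1/2},\qquad L_j=\log\Big|I_p+\frac{\Omega_j}{n-|j|}\Big|.$$
Under normality, the Kullback–Leibler divergence from the truth to model $j$ is $\frac n2\log|I_p+\Omega_j/n|$. So $L_j$ is a rescaled divergence, corrected for degrees of freedom. For models of bounded size it equals the quantity $\log\tau_{nj}$ of Bai et al. (2022), up to $o(1)$.

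For $w\ge0$, the *separation* is
$$\Delta_w=\min\{L_j/s:\ j\in J,\ s\ge1,\ m\le ws\}.$$
Its critical value will be
$$\Delta_*=2\sqrt{\frac{p}{(n-k_*)(n-k_*-p)}}\,\Big(\sqrt{\log k}+\sqrt{\log k_*}\Big).\tag{2.1}$$

We use the following conditions, in which $\eta>0$ is fixed.

**(C1):** $k\to\infty$, $\log k=o(p)$ and $r+p\le(1-\eta)n$.

**(C2):** $r\log(ek/r)=o(n\log k)$.

**(C3):** Every set of at most $r+1$ columns of $X$ is linearly independent.

**(C4):** The entries of $E$ are independent $N(0,1)$ variables.

The last condition is used only for the lower bound. Let $k_1=\lceil k_*/\log^2k\rceil$.

**(C5):** $k_*\le(1-\eta)k$, and there is a set $j_0$ of size $k_*-k_1$ such that the vectors $\bar x_i=Q_{j_0}x_i/\|Q_{j_0}x_i\|$, $i\notin j_0$, satisfy
$$\max_{|S|\le(w+1)k_1}\|\bar X_S'\bar X_S-I\|\to0,\qquad \bar X_S=(\bar x_i,\ i\in S).$$

**Remark 2.1.** (i) Condition (C2) holds whenever $r=o(n)$ or $k=O(n)$. In the 3L framework one may take $r=k$, so that all $2^k$ subsets compete. (ii) Orthogonal designs satisfy (C5). So do designs with independent standard normal entries, with probability tending to one, whenever (C1) holds and $k_*\le(1-\eta)k$. Indeed, the $\bar x_i$ are then independent and uniform on a sphere of dimension of order $n$, and $k_1\log k=o(n)$. The usual restricted isometry bound therefore applies (Vershynin, 2018).

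## 3. Main results

### 3.1. Preliminary results

We collect the standard facts used below. Let $e$ have independent standardized entries with bounded sub-Gaussian norm. For a symmetric matrix $K$ and a vector $v$, put
$$\chi=e'Ke-\operatorname{tr}K+v'e,\qquad \varsigma^2=\|K\|_F^2+\|v\|^2.$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013), with Cauchy–Schwarz for the linear term, gives
$$\log\mathbb E e^{a\chi}\le Ca^2\varsigma^2\quad(|a|\,\|K\|\le c),\qquad \mathbb P(|\chi|>x)\le2e^{-c\min(x^2/\varsigma^2,\;x/\|K\|)}.\tag{3.1}$$
In particular, $\mathbb E\chi^4\le C\varsigma^4$. If $e$ is normal and $v=0$, diagonalizing $K$ gives
$$\log\mathbb Ee^{a\chi}\le\frac{a^2\|K\|_F^2}{1-2a\|K\|},\qquad 0\le2a\|K\|<1.\tag{3.2}$$

Next, let $(\xi_l)$ be adapted to a filtration, and let $\mathbb E_l$ denote expectation given the past before step $l$. If $a>0$ and $\log\mathbb E_le^{a\xi_l}\le g_l$ with $g_l$ predictable, then Markov's inequality for the exponential supermartingale gives
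$$\mathbb P\Big(a\sum_l\xi_l>\sum_lg_l+h\Big)\le e^{-h}.\tag{3.3}$$

Finally, the group $\mathcal U$ of $p\times p$ upper triangular matrices with positive diagonal is solvable, hence amenable. By Reiter's property (Greenleaf, 1969), there are probability measures $\pi_1,\pi_2,\dots$ on $\mathcal U$ such that, for $U\sim\pi_t$ and every fixed $R\in\mathcal U$,
$$d_{TV}(RU,\,U)\to0\qquad(t\to\infty).\tag{3.4}$$

### 3.2. Asymptotics of the $D$ rule and of all selection rules

**Theorem 3.1** (Consistency above the threshold). *Suppose (C1)–(C4) hold, and let $w=6/\varepsilon$. If $\Delta_w\ge(1+2\varepsilon)\Delta_*$, then for all large $n$*
$$\mathbb P(\hat j_D=j_*)\ge1-k^{-c_\varepsilon},$$
*where $c_\varepsilon>0$ depends only on $\varepsilon$. The statement is uniform in $X$, $\Theta$ and $\Sigma$.*

For the converse, let $\mathcal S(\Delta)$ be the minimax probability of correct selection,
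$$\mathcal S(\Delta)=\sup_{\hat j}\ \inf\big\{\mathbb P_{\Theta,\Sigma}(\hat j=j_*):\ |j_*|=k_*,\ \Delta_w\ge\Delta\big\}.$$
The supremum is over all rules, including randomized rules and rules that know $k_*$ and $\Delta$.

**Theorem 3.2** (Impossibility below the threshold). *Fix $w\ge0$, and suppose (C3) and (C4) hold.*

1. *If (C1) and (C5) hold, then $\mathcal S((1-\varepsilon)\Delta_*)\to0$ for every $\varepsilon\in(0,1)$.*
2. *If $r<n<k_*+p$, then $\mathcal S(\Delta)\le1/(k-k_*+1)$ for every $\Delta<\infty$.*

For sparse models and nearly orthogonal designs, the threshold can be stated one variable at a time. Put
$$\kappa_{\min}=\min_{i\in j_*}\|x_i\|^2\,\theta_i'\Sigma^{-1}\theta_i,\qquad \kappa_*=2\sqrt{\frac p{1-p/n}}\,\Big(\sqrt{\log k}+\sqrt{\log k_*}\Big).$$
Many parallel vectors $\theta_i$ can hide one another inside a log-determinant, so we add a screening step. Say that $j$ *passes the screen* if
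$$\lambda_{\max}(\hat\Sigma_{j'}^{-1}\hat\Sigma_j)\le\frac n{n-p}+\varepsilon\quad\text{for all } j'\supseteq j \text{ with } |j'|\le2r.$$

**Theorem 3.3** (Threshold for individual noncentralities). *Suppose (C1) and (C4) hold, $r\log(ek/r)=o(n)$ and $0<\varepsilon<1/4$. Suppose also that the Gram matrices of all sets of at most $2r$ normalized columns of $X$ are uniformly within $o(1)$ of the identity in spectral norm.*

1. *If $\kappa_{\min}\ge(1+5\varepsilon)\kappa_*$, then with probability tending to one, $j_*$ is the unique minimizer of $D_j$ among the candidates that pass the screen.*
2. *If $k_*\le(1-\eta)k$, then the minimax probability of correct selection over $\{|j_*|=k_*,\ \kappa_{\min}\ge(1-\varepsilon)\kappa_*\}$ tends to zero.*

**Theorem 3.4** (Non-normal errors). *Suppose $k\to\infty$, $p\ge\eta n$, $k+p\le(1-\eta)n$, $X$ has rank $k$, and $r=k$. Let the entries of $E$ be independent copies of a standardized sub-Gaussian variable. Assume one of the following:*

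1. *$\mathbb Ee_{11}^4\le3$;*
2. *$\max_i(P_j)_{ii}\to0$ uniformly over $|j|\le k_*+n/\log^2k$.*

*If $\Delta_{6/\varepsilon}\ge(1+2\varepsilon)\Delta_*$, then $\mathbb P(\hat j_D=j_*)\to1$.*

**Remark 3.5.** In sequence models with known noise, the boundary for exact selection lies at $\sqrt{2\log k}+\sqrt{2\log k_*}$ standard deviations of a chi-square statistic (Ingster and Stepanova, 2014). For $\chi^2_p$ this is $2\sqrt p\,(\sqrt{\log k}+\sqrt{\log k_*})$. Theorem 3.3 has the additional factor $(1-p/n)^{-1/2}$, which Bai and Saranadasa (1996) found in the power of Hotelling's test. No selection rule, however it estimates $\Sigma$, avoids this factor uniformly in $\Sigma$.

**Remark 3.6.** In the proof of Theorem 3.1, $k$ serves only as an upper bound when counting models. It may be replaced in (1.2) and (2.1) by any $\bar k\ge k$ with $\log\bar k=o(p)$. If $\log\bar k/\log n\to\infty$, the error probabilities are summable and the rule is strongly consistent.

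### 3.3. Recommendations

If the aim is to identify $j_*$, the penalty for a variable should be its expected null effect on the log-determinant, plus slightly more than $\sqrt{2\log k}$ standard deviations. When $k+p\ge n$, it is enough to cap the model size at an $r$ satisfying (C1) and (C2). The full model never has to be fitted.

## 4. Examples

The numbers below are values of asymptotic formulas, not simulation results.

**Example 4.1.** Take an orthogonal design with $p=0.2n$, $k=0.1n$ and $k_*=5$. Apply Theorems 3.4–3.6 of Bai et al. (2022) to the candidate that omits the weakest true variable. To first order, $\kappa_{\min}/n$ must exceed $0.8e^{0.4}-1$ for AIC, $0.8n^{0.2}-1$ for BIC and $1/9$ for $C_p$.

| $n$ | $\kappa_*$ | $C_p$ | AIC | BIC |
|---|---|---|---|---|
| $10^3$ | 108 | 111 | 193 | 2,185 |
| $10^4$ | 390 | 1,111 | 1,935 | 40,477 |
| $10^5$ | 1,361 | 11,111 | 19,346 | 700,000 |

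*Table 1. The optimal noncentrality and the values required by the classical rules.*

The classical rules miss the threshold by a factor of order at least $\sqrt{n/\log n}$.

**Example 4.2.** If $X=I_n$, selecting variables means identifying the observations with a shifted mean, and $k+p>n$. Theorems 3.1 and 3.2 give the exact threshold even when a fixed fraction of the observations is shifted.

**Example 4.3.** Take a Gaussian design with $\log k\sim n^{1/2}$, $r\sim n^{1/3}$ and $p\sim n/2$. Then $\kappa_*\sim2n^{3/4}$. This is of smaller order than what AIC needs with only finitely many predictors.

## 5. Proofs of Theorems 3.1–3.4

### 5.1. Preliminaries

Write
$$\sigma_*=\sigma_{k_*},\qquad\bar\sigma=\sigma_*\sqrt{2\log k},\qquad\vartheta=\sqrt{\log k_*/\log k}\in[0,1].$$
Then $\Delta_*=(1+\vartheta)\bar\sigma\asymp\sqrt{p\log k}/n$, which tends to zero under (C1).

*Step 1: Comparing a candidate with the true model.* The differences $D_j-D_{j_*}$ are unchanged when $Y$ is replaced by $Y\Sigma^{-1/2}$. For the positive results we may therefore assume $Y=M+E$, with columns $y_l=\mu_l+e_l$ and $\Omega_j=M'Q_jM$. The filtration is generated by the columns.

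Let $Q_{jl}$ be the projection onto the orthogonal complement of the columns of $X_j$ and $y_1,\dots,y_{l-1}$. It is predictable, and under (C4) its rank is almost surely
$$\nu_{jl}=n-|j|-l+1\in[\eta n,n].$$
We abbreviate the subscript $j_*$ to $*$. The Gram–Schmidt factorization of a determinant gives
$$T_j=\sum_{l=1}^p\log\frac{y_l'Q_{jl}y_l}{\nu_{jl}}.\tag{5.1}$$
Define the martingale sum
$$V_j=\sum_{l=1}^pe_l'\Big(\frac{Q_{*l}}{\nu_{*l}}-\frac{Q_{jl}}{\nu_{jl}}\Big)e_l.$$

**Lemma 5.1.** *Suppose (C1), (C3) and (C4) hold. There is a sequence $\zeta_n\to0$, not depending on $X,\Theta,\Sigma$, such that with probability at least $1-3k^{-2}$, for all $j\in J\setminus\{j_*\}$,*
$$T_j-T_*\ge\min(L_j,\,3s\Delta_*)-V_j-\zeta_nq\bar\sigma.$$

**Lemma 5.2.** *Suppose (C1)–(C4) hold, and fix $\delta\in(0,1)$. With probability at least $1-Ck^{-\delta^2}$, for all $j\in J$,*
$$V_j\le(m+\vartheta s+3\delta q)\,\bar\sigma.$$

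*Step 2: An auxiliary experiment for the lower bound.* Take $j_0$ from (C5), put $N=n-|j_0|$, and identify the range of $Q_{j_0}$ with $\mathbb R^N$. With $\nu_l=N-l+1$, set
$$v_l=(1-\varepsilon/2)\,N\Delta_*\,\frac{\nu_l^{-2}}{\sum_{t=1}^p\nu_t^{-2}},\qquad1\le l\le p.\tag{5.2}$$
Then $v_l\asymp\sqrt{\log k/p}\to0$, uniformly in $l$. For $S\subseteq\omega\setminus j_0$, let
$$Z=\bar X_S\Gamma+E_0,\tag{5.3}$$
where all entries of $\Gamma$ and $E_0$ are independent. Those of the $N\times p$ matrix $E_0$ are $N(0,1)$, and those in column $l$ of $\Gamma$ are $N(0,v_l)$.

Write $Z=\tilde ZR$, where $\tilde Z$ has orthonormal columns and $R\in\mathcal U$. Let $\mathbb P_S$ be the law of $\tilde Z$, and for $i\in S$ put $\Lambda_i=\log(d\mathbb P_S/d\mathbb P_{S\setminus\{i\}})$.

**Lemma 5.3.** *Under (C1) and (C5), uniformly over $|S|=k_1$,*
$$\mathbb P_S\Big(\min_{i\in S}e^{\Lambda_i}\le k^{1-\varepsilon/4}/k_*\Big)\to1.$$

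*Step 3: Diagonal entries.* The last lemma removes the effect of kurtosis.

**Lemma 5.4.** *In case 2 of Theorem 3.4, $(Q_{jl})_{ii}=1-l/n+o_p(1)$ uniformly over $i\le n$, $l\le p$ and all $j$ with $q\le n/\log^2k$.*

### 5.2. Proof of Theorem 3.1

Since $\sigma_t$ increases with $t$, the penalty of $j$ minus that of $j_*$ is at least $(1+\varepsilon)(m-s)\bar\sigma$, whatever the sign of $m-s$. Take $\delta=\varepsilon/15$. On the events of Lemmas 5.1 and 5.2, every $j\ne j_*$ satisfies
$$\frac{D_j-D_*}{\bar\sigma}\ge\frac{\min(L_j,3s\Delta_*)}{\bar\sigma}+\varepsilon m-(1+\varepsilon+\vartheta)s-\Big(\frac\varepsilon5+\zeta_n\Big)q.$$
If $L_j\ge(1+2\varepsilon)s\Delta_*$, the first three terms on the right sum to at least $\varepsilon q$. If $m>6s/\varepsilon$, they sum to at least $\varepsilon m-3s\ge\varepsilon m/2\ge\varepsilon q/4$. Hence, for large $n$ and with probability at least $1-Ck^{-\delta^2}$,
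$$D_j>D_*\quad\text{for all } j\ne j_*\text{ with } L_j\ge(1+2\varepsilon)s\Delta_*\text{ or } m>6s/\varepsilon.\tag{5.4}$$
By hypothesis, every candidate other than $j_*$ is of one of these two kinds. $\square$

### 5.3. Proof of Theorem 3.2

We first prove part 1. Draw $S$ uniformly from the subsets of $\omega\setminus j_0$ of size $k_1$, and draw $\Gamma$, with rows $\gamma_i'$, as in (5.3). Independently, draw $U\sim\pi_t$ from (3.4) and give $\Theta_{j_0}$ independent $N(0,\tau^2)$ entries. Set
$$\Sigma=U'U,\qquad\theta_i=U'\gamma_i/\|Q_{j_0}x_i\|\quad(i\in S),$$
and let all other rows of $\Theta$ vanish. The true model is $j_0\cup S$. Since $U\Sigma^{-1/2}$ is orthogonal, we may generate the data as $Y=X\Theta+EU$. For each $n$ we shall take first $t$ and then $\tau$ large.

*Reduction to $\tilde Z$.* The data split into
$$P_{j_0}Y=X_{j_0}\Theta_{j_0}+P_{j_0}(X_S\Theta_S+EU),\qquad Q_{j_0}Y=\tilde ZRU.$$
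As $\tau\to\infty$, deleting the second term of $P_{j_0}Y$ changes the joint law of $(S,Y)$ by a vanishing amount in total variation. By (3.4) and dominated convergence, the same is true of replacing $RU$ by $U$ as $t\to\infty$.

After both changes, the data are a function of $\tilde Z$ and of variables independent of $(S,\tilde Z)$. So $t$ and $\tau$ can be chosen such that no rule has a success probability exceeding, by more than $1/n$, that of some randomized estimator $\hat S$ based on $\tilde Z$.

*Counting.* Let $b=k^{1-\varepsilon/4}/k_*$ and $k'=k-|j_0|$. By Lemma 5.3 and a change of measure,
$$\mathbb P_S(\hat S=S)\le o(1)+b\sum_{i\in S}\mathbb P_{S\setminus\{i\}}(\hat S=S).$$
Sum over $S$ and group the terms by $S'=S\setminus\{i\}$. For each $S'$ the events involved are disjoint. The average success probability is therefore at most
$$o(1)+b\binom{k'}{k_1-1}\Big/\binom{k'}{k_1}=o(1)+\frac{bk_1}{k-k_*+1}\le o(1)+\frac{k^{-\varepsilon/4}}\eta.$$

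*The prior satisfies the separation condition.* Since $\log k_1=o(p)$ and the $v_l$ are of equal order, (3.1) and the standard bound on the norm of a Gaussian matrix give
$$\min_{i\in S}\|\gamma_i\|^2\ge(1-\varepsilon/2-o_p(1))N\Delta_*,\qquad\|\Gamma\|^2=O_p(n\max_lv_l)=o_p(n).\tag{5.5}$$
Let $j\supseteq j_0$ have $s\ge1$ and $m\le ws$, and let $S_1=S\setminus j$. Up to an orthogonal similarity,
$$\Omega_j=\Gamma_{S_1}'(\bar X_{S_1}'Q_j\bar X_{S_1})\Gamma_{S_1}.$$
The middle factor is a Schur complement in the Gram matrix of at most $(w+1)k_1$ vectors $\bar x_i$, so it equals $I+o(1)$. By (5.5), uniformly in such $j$, we have $\|\Omega_j\|=o_p(n)$ and
$$L_j\ge(1-o_p(1))\operatorname{tr}\Omega_j/N\ge(1-\varepsilon/2-o_p(1))\,s\Delta_*.$$
If $j\not\supseteq j_0$, then $Q_jX_{j_0}\ne0$ by (C3), so $L_j\to\infty$ in probability as $\tau\to\infty$.

Thus the prior probability of $\{\Delta_w\ge(1-\varepsilon)\Delta_*\}$ tends to one. Conditioning the prior on this set proves part 1.

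For part 2, use the same construction with $|j_0|=k_*-1$, $|S|=1$ and $v_1=\dots=v_{p-1}=0$. By (C3), the event $\Delta_w\ge\Delta$ has prior probability arbitrarily close to one when $v_p$, $t$ and $\tau$ are chosen large in turn.

Now $N=n-k_*+1\le p$. Hence $Z=(\tilde Z,0)R$ with $R\in\mathcal U$, where the $N\times N$ orthogonal matrix $\tilde Z$ comes from the first $N$ columns of $Z$. The first $N-1$ columns of $Z$ are pure noise. They determine the last column of $\tilde Z$ up to a sign, and that sign is symmetric. So the law of $\tilde Z$ does not depend on $S$, and the reduction above leaves only a guess among $k-k_*+1$ possibilities. $\square$

### 5.4. Proof of Theorem 3.3

The hypotheses imply (C2), (C3), $r=o(n)$ and $\kappa_*\sim n\Delta_*$. There are $e^{o(n)}$ models of size at most $2r$. For $j\subsetneq j'$,
$$\lambda_{\max}(\hat\Sigma_{j'}^{-1}\hat\Sigma_j)=1+\max_ff'Y(Y'Q_{j'}Y)^{-1}Y'f,$$
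where $f$ runs over the unit vectors in the range of $Q_j-Q_{j'}$. If $j'\supseteq j_*$ and $f$ is fixed, the quadratic form has Hotelling's distribution. It is a ratio of independent variables,
$$\chi^2_p(\|M'f\|^2)\big/\chi^2_{n-|j'|-p+1}.\tag{5.6}$$

Take $j=j_*$. Then $M'f=0$, and for fixed $\delta>0$ the ratio exceeds $p/(n-p)+\delta$ with probability at most $e^{-cn}$. The maximum over $f$ is at most $(1-2\delta)^{-1}$ times the maximum over a $\delta$-net, which has at most $(3/\delta)^{2r}=e^{o(n)}$ points. With $\delta$ small, a union bound shows that $j_*$ passes the screen with probability tending to one.

Next, suppose $\|\Omega_j\|>2\varepsilon n$. Take $j'=j\cup j_*$, and let $f$ be the leading left singular vector of $Q_jM=(Q_j-Q_{j'})M$. Then $\|M'f\|^2=\|\Omega_j\|$. By (5.6), $j$ passes with probability at most $e^{-cn}$. So with probability tending to one, no such $j$ passes.

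Every remaining $j$ satisfies $\|\Omega_j\|\le2\varepsilon n$, and hence
$$L_j\ge(1-\varepsilon)\operatorname{tr}\Omega_j/n\ge(1-\varepsilon-o(1))\,s\kappa_{\min}/n\ge(1+2\varepsilon)s\Delta_*.$$
The middle inequality uses the Gram matrix of $j\cup j_*$. Part 1 now follows from (5.4).

For part 2, (C5) holds with $w=0$. Under the prior of Section 5.3, the noncentrality of $i\in S$ is at least $\|\gamma_i\|^2$, and that of $i\in j_0$ tends to infinity with $\tau$. By (5.5), the prior probability of $\{\kappa_{\min}\ge(1-\varepsilon)\kappa_*\}$ tends to one, and the same argument applies. $\square$

### 5.5. Proof of Theorem 3.4

Conditions (C1)–(C3) hold. In the proofs of Lemmas 5.1 and 5.2, normality is used for three things only: the ranks of the $Q_{jl}$, the lower tail bound (6.5), and the inequality (3.2). We replace these in turn, using the notation of Section 6.

By (3.1), with probability tending to one,
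$$e_l'Q_{\omega l}e_l\ge\eta n/2\quad\text{and}\quad\|e_l\|^2\le2n\qquad\text{for all } l.\tag{5.7}$$
Stop all sums after the first $l$ at which this fails. Up to and including that step, every $Q_{jl}$ has rank $\nu_{jl}$.

On (5.7) we have $y_l'B_ly_l\ge\eta n/2$, because $B_l\ge Q_{\omega l}$. If $b_l>8n$, we also have $y_l'B_ly_l\ge(\sqrt{b_l}-\|e_l\|)^2\ge b_l/4$. So $1+u_l\ge c_0$ for a constant $c_0>0$, simultaneously for all models. We may therefore multiply the remainder $R_l$ by $1\{1+u_l\ge c_0\}$. On this range, $\psi(u_l)\le C\min(u_l^2,|u_l|)$ and $R_l\le|\xi_lu_l|/c_0$, so (6.5) is not needed.

In Lemma 5.2, take $q_0=n/\log^2k$. For $q>q_0$ we have $\log\binom kq\le q\log(e\log^2k)=o(q\log k)$, as that proof requires. For $q\le q_0$, the matrices $K$ and exponents $a$ used there satisfy
$$a\|K\|_F=O\big(\sqrt{q\log k/p}\big)=o(1).$$
A Taylor expansion, justified by the tail bound in (3.1), gives
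$$\log\mathbb E_le^{ae_l'Ke_l}\le(1+o(1))a^2\|K\|_F^2+\frac{a^2}2(\mathbb Ee_{11}^4-3)\sum_iK_{ii}^2.$$
In case 1 the last term is non-positive.

In case 2, write $F_j=(Q_0-Q_j)/\nu_j-mQ_0/(\nu_0\nu_j)$. Since $Q_0-Q_j$ is a projection of rank $m$,
$$\sum_i(F_j)_{ii}^2\le\frac{Cm}{n^2}\max_i(Q_0-Q_j)_{ii}+\frac{Cm^2}{n^3}.$$
The analogous bound holds for $F_*$. By Lemma 5.4, there is a deterministic $\zeta_n'\to0$ such that, with probability tending to one, every $K$ concerned has $\sum_iK_{ii}^2\le\zeta_n'q/n^2$.

Replace $K$ by zero whenever this predictable inequality fails. The kurtosis terms then sum to $o(a^2\sigma_*^2q)$, which does not affect (6.8). So both lemmas hold with probability tending to one, and Section 5.2 applies. $\square$

## 6. Proofs of Lemmas 5.1–5.4

The main difficulty in Lemma 5.1 is that $\Omega_j$ may have any rank and any size. We follow a log-determinant of the signal in the columns not yet exposed, and show that what it loses at each step is gained by $T_j$. Throughout, deterministic $o(1)$ terms are uniform in $j$ and $l$.

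We begin with a computation used in the first two lemmas. Fix $j$ and $l$, suppress $l$, and let the subscript $0$ refer to the model $j\cap j_*$. Put
$$F_j=\frac{Q_0}{\nu_0}-\frac{Q_j}{\nu_j},\qquad F_*=\frac{Q_0}{\nu_0}-\frac{Q_*}{\nu_*}.$$
Both matrices have trace zero and norm $O(1/n)$. The matrices $Q_0-Q_j$ and $Q_0-Q_*$ are projections of ranks $m$ and $s$, so the trace of their product is non-negative. This gives $\operatorname{tr}Q_jQ_*\ge\nu_0-m-s$, and hence
$$\|F_j\|_F^2=\frac m{\nu_0\nu_j},\qquad\|F_*\|_F^2=\frac s{\nu_0\nu_*},\qquad\operatorname{tr}F_jF_*\ge-\frac{ms}{\nu_0\nu_j\nu_*}.\tag{6.1}$$
The $l$-th term of $V_j$ is $e_l'(F_j-F_*)e_l$, and $\|F_j-F_*\|_F^2\le Cq/n^2$.

### 6.1. Proof of Lemma 5.1

Fix $j\ne j_*$, and write $Q_l=Q_{jl}$ and $\nu_l=\nu_{jl}$. Let $L=\min(L_j,3s\Delta_*)$, so that $L=O(q\bar\sigma)=o(n)$. Choose $\lambda\in[0,1]$ with $\log|I+\lambda\Omega_j/\nu_1|=L$. With $M_l=(\mu_l,\dots,\mu_p)$, define the predictable quantities
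$$A_l=\frac\lambda{\nu_l}M_l'Q_lM_l,\qquad W_l=\frac\lambda{\nu_l}Q_lM_{l+1}M_{l+1}'Q_l,\qquad B_l=Q_l-W_l(I+W_l)^{-1},$$
$$t_l=\operatorname{tr}(Q_l-B_l),\qquad b_l=\mu_l'B_l\mu_l,\qquad\rho_l=\mathbb E_l\,y_l'B_ly_l=\nu_l-t_l+b_l.$$
Here $W_p=0$, $t_{p+1}=0$ and $|I+A_{p+1}|=1$. Note that $0\le B_l\le Q_l$.

*Step 1: Deterministic bounds.* The rank-one determinant formula gives
$$|I+A_l|=|I+W_l|\,(1+\lambda b_l/\nu_l).\tag{6.2}$$
Thus $1+\lambda b_l/\nu_l$ is the Schur complement left at the first entry of $I+A_l$ after eliminating the others.

Let $H=I+\lambda\Omega_j/(\eta n)$. By concavity of the logarithm, $\log|H|\le L/\eta$. The matrix $I+A_l$ is dominated by the principal submatrix of $H$ on the indices $l,\dots,p$. Schur complements are monotone, and the corresponding ones for $H$ multiply to $|H|$. Consequently,
$$t_l\le\log|I+W_l|\le\frac L\eta,\qquad\sum_l\log\Big(1+\frac{\lambda b_l}{\nu_l}\Big)\le\frac L\eta.\tag{6.3}$$
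In particular, $t_l=o(n)$ and $\rho_l\ge(\nu_l+b_l)/2$.

*Step 2: Telescoping.* Since $Q_{l+1}=Q_l-Q_ly_ly_l'Q_l/(y_l'Q_ly_l)$, the same determinant formula gives
$$\big|I+(1-\nu_l^{-1})A_{l+1}\big|=|I+W_l|\,\frac{y_l'B_ly_l}{y_l'Q_ly_l}.$$
By concavity, the logarithm of the left side is at most
$$\log|I+A_{l+1}|-\nu_l^{-1}\operatorname{tr}\{A_{l+1}(I+A_{l+1})^{-1}\}.$$
The non-zero eigenvalues of $W_{l+1}$ are those of a principal submatrix of $A_{l+1}$. By interlacing, the trace is at least $t_{l+1}$. Together with (6.2), this yields
$$\log\frac{y_l'Q_ly_l}{\nu_l}\ge\log\frac{|I+A_l|}{|I+A_{l+1}|}+\log\frac{y_l'B_ly_l}{\nu_l+\lambda b_l}+\frac{t_{l+1}}{\nu_l}.$$

Put
$$u_l=\frac{y_l'B_ly_l}{\rho_l}-1,\qquad G=\sum_l\log\frac{\nu_l+b_l}{\nu_l+\lambda b_l}\ge0.$$
Summing over $l$, and using $\rho_l\ge(\nu_l+b_l)(1-t_l/\nu_l)$, we obtain
$$T_j\ge L+G+\sum_l\log(1+u_l)+\sum_l\Big\{\log\Big(1-\frac{t_l}{\nu_l}\Big)+\frac{t_{l+1}}{\nu_l}\Big\}.$$
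By (6.3) and summation by parts, the last sum is at least $-C(L+L^2)/n=-o(L)$.

Let $u_l^*=e_l'Q_{*l}e_l/\nu_{*l}-1$, so that $T_*=\sum_l\log(1+u_l^*)$. With
$$\psi(u)=u-\log(1+u),\qquad\xi_l=u_l^*-u_l,\qquad R_l=\{\psi(u_l)-\psi(u_l^*)\}_+,$$
we have shown that
$$T_j-T_*\ge(1-o(1))L+G-\sum_l\xi_l-\sum_lR_l.\tag{6.4}$$
The errors below will be expressed through
$$\beta_l=\frac{t_l}n+\frac{b_l}{\nu_l+b_l}.$$
Since $b_l/(\nu_l+b_l)\le\log(1+b_l/\nu_l)$, (6.3) gives $\sum_l\beta_l\le G+2L/\eta$.

*Step 3: The linear term.* We have $\sum_l\xi_l=V_j+\sum_l\chi_l$, where
$$\chi_l=e_l'K_le_l-\operatorname{tr}K_l-\frac{2\mu_l'B_le_l}{\rho_l},\qquad K_l=\frac{Q_l}{\nu_l}-\frac{B_l}{\rho_l}.$$
Here $\|K_l\|\le C/n$, and
$$\|K_l\|_F\le\frac{\sqrt{t_l}}{\nu_l}+\frac{|b_l-t_l|}{\sqrt{\nu_l}\,\rho_l}\le C\sqrt{\frac{\beta_l}n},\qquad\frac{\|B_l\mu_l\|^2}{\rho_l^2}\le\frac{b_l}{\rho_l^2}\le\frac{C\beta_l}n.$$
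Apply (3.1) and (3.3) with $a=n(\log k/p)^{1/4}$ and $h=3q\log k$. With probability at least $1-k^{-3q}$,
$$\sum_l\chi_l\le\frac{Ca}n\sum_l\beta_l+\frac ha=o(1)\,(G+L+q\bar\sigma).$$

*Step 4: The remainder.* Given the past, $u_l$ has the form in (3.1) with $\varsigma^2$ and $\|K\|$ both $O(1/n)$. Values of $u_l$ near $-1$ need a separate bound. Let $d=\operatorname{tr}B_l\ge\eta n/2$. Diagonalizing $B_l$, whose eigenvalues lie in $[0,1]$, gives for $z>0$
$$\mathbb E_le^{-zy_l'B_ly_l}\le(1+2z)^{-d/2}e^{-zb_l/(1+2z)}\le(1+2z\rho_l/d)^{-d/2}.$$
Chernoff's bound then gives, conditionally on the past,
$$\mathbb P(u_l\le u)\le e^{-d\psi(u)/2},\qquad-1<u<0.\tag{6.5}$$
For $u\ge0$ we have $\psi(u)\le\min(u^2,u)$. So (3.1) and (6.5) show that $\psi(u_l)>x$ has conditional probability at most $3e^{-cnx}$. Since $0\le R_l\le\psi(u_l)$, it follows that $\mathbb E_le^{2aR_l}\le C$ when $a$ is a small constant times $n$.

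By convexity of $\psi$, we have $R_l\le|\xi_lu_l|/(1+u_l)$. Splitting at $u_l=-1/2$ and using fourth moments,
$$\mathbb E_lR_l^2\le4\,\mathbb E_l\,\xi_l^2u_l^2+Ce^{-cn}\le\frac Cn\Big(\frac q{n^2}+\frac{\beta_l}n\Big).$$
The inequality $e^x\le1+xe^x$ and Cauchy–Schwarz now give
$$\log\mathbb E_le^{aR_l}\le Ca\,(\mathbb E_lR_l^2)^{1/2}\le Ca\Big(\frac q{n^{3/2}}+\frac{\beta_l}{\sqrt n}\Big).$$
By (3.3), with probability at least $1-k^{-3q}$,
$$\sum_lR_l\le C\Big(\frac{pq}{n^{3/2}}+\frac{\sum_l\beta_l}{\sqrt n}+\frac{q\log k}n\Big)=o(1)\,(G+L+q\bar\sigma).$$

Insert Steps 3 and 4 into (6.4). As $G\ge0$ and $L=O(q\bar\sigma)$, the inequality of the lemma follows for this $j$. At most $k^q$ models have a given $q$, so the total exceptional probability is at most $\sum_{q\ge1}2k^{-2q}\le3k^{-2}$. $\square$

### 6.2. Proof of Lemma 5.2

Choose $q_0\to\infty$ with $q_0=o(n)$ such that, uniformly for $q>q_0$, the number of candidates with a given $q$ is $e^{o(q\log k)}$. Since $|J|\le(ek/r)^r$, condition (C2) allows $q_0=(n\log|J|/\log k)^{1/2}$.

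First let $q>q_0$. Apply (3.1) and (3.3) with $a=c_1\sqrt{\log k}/\sigma_*=o(n)$ and $h=c_1^2q\log k$. This gives $V_j\le Cc_1q\bar\sigma$ with probability at least $1-e^{-h}$. Choose the constant $c_1$ so that $Cc_1\le\delta$. The exceptional probabilities sum to at most $k^{-1}$.

Now let $1\le q\le q_0$. A direct union bound would lose the constant, so we split off a part that depends only on the missing variables:
$$V_j=\{V_j-(1-\vartheta)V_{j\cap j_*}\}+(1-\vartheta)V_{j\cap j_*}.\tag{6.6}$$
At step $l$, the matrix of the first part is $F_j-\vartheta F_*$, and that of $V_{j\cap j_*}$ is $-F_*$. By (6.1) and $q=o(n)$,
$$\|F_j-\vartheta F_*\|_F^2\le(1+o(1))\frac{m+\vartheta^2s}{\nu_{*l}^2},\qquad\|F_*\|_F^2\le\frac s{\nu_{*l}^2}.\tag{6.7}$$
This is why no design condition is needed: overlap between the spurious and the missing directions can only decrease the first norm. Note also that $2\sum_l\nu_{*l}^{-2}\le\sigma_*^2$.

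Suppose that predictable traceless matrices satisfy $\|K_l\|\le C/n$ and $2\sum_l\|K_l\|_F^2\le(1+o(1))\sigma_*^2x$, and let $h=O(x\log k)$. Then $a=\sqrt{2h/x}/\sigma_*=o(n)$, and (3.2) and (3.3) give
$$\mathbb P\Big(\sum_le_l'K_le_l>(1+o(1))\,\sigma_*\sqrt{2xh}\Big)\le e^{-h}.\tag{6.8}$$

For the first part of (6.6), take $x=m+\vartheta^2s+\delta^2q$ and $h=x\log k$. The resulting bound is $(1+o(1))x\bar\sigma$. At most $k^mk_*^s=k^{m+\vartheta^2s}$ models have a given pair $(m,s)$, so the total exceptional probability is at most $\sum_{q\ge1}(q+1)k^{-\delta^2q}$.

For $V_{j\cap j_*}$ with $s\ge1$, take $x=s$ and $h=(\vartheta^2+\delta^2)s\log k$. The resulting bound is at most $(1+o(1))(\vartheta+\delta)s\bar\sigma$. There are at most $k^{\vartheta^2s}$ sets $j\cap j_*$ for each $s$, so the exceptional probability is at most $\sum_{s\ge1}k^{-\delta^2s}$.

The lemma follows from
$$m+\vartheta^2s+\delta^2q+(1-\vartheta)(\vartheta+\delta)s\le m+\vartheta s+2\delta q.\qquad\square$$

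### 6.3. Proof of Lemma 5.3

It suffices to treat an arbitrary sequence of sets $S$, along a subsequence on which $\vartheta$ converges. Let $z_l$ be the columns of $Z$. In this proof $Q_l$ is the projection onto the orthogonal complement of $z_1,\dots,z_{l-1}$ in $\mathbb R^N$, of rank $\nu_l$.

Put $\varphi_l=v_l\nu_l/N$ and $b=(1-\varepsilon/2)(1+\vartheta)$. Since $k_1=o(n)$, we have $2\sum_l\nu_l^{-2}\sim\sigma_*^2$. So (5.2) gives
$$\max_l\varphi_l\to0,\qquad\sum_l\varphi_l^2\sim4b^2\log k.\tag{6.9}$$

*Step 1: The likelihood ratio.* Given the past, $Q_lz_l$ is a centred normal vector in the range of $Q_l$. Its covariance on that space is
$$C_l=I+v_lQ_l\bar X_S\bar X_S'Q_l=I+o(1).$$
Its direction $\tilde z_l$, the $l$-th column of $\tilde Z$, has density $|C_l|^{-1/2}(\tilde z_l'C_l^{-1}\tilde z_l)^{-\nu_l/2}$ with respect to the uniform law. This density depends on the past only through $\tilde z_1,\dots,\tilde z_{l-1}$.

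Let $g_l=C_l^{-1/2}Q_lz_l$, which is conditionally standard normal in the range of $Q_l$. Write
$$\sqrt{v_l}\,C_l^{-1/2}Q_l\bar x_i=\sqrt{\varphi_{il}}\,f_{il},\quad\|f_{il}\|=1,\qquad\chi_{il}=\nu_l\frac{(f_{il}'g_l)^2}{\|g_l\|^2}.$$
Removing $i$ from $S$ is a rank-one change of $C_l$. With $\varphi_{il}^+=\varphi_{il}/(1-\varphi_{il})$, we therefore get
$$\begin{aligned}\Lambda_i&=\frac12\sum_l\Big\{\log(1-\varphi_{il})+\nu_l\log\Big(1+\frac{\varphi_{il}^+\chi_{il}}{\nu_l}\Big)\Big\}\\&\le\frac{1+o(1)}4\sum_l\varphi_{il}^2+\frac12\sum_l\varphi_{il}^+(\chi_{il}-1).\end{aligned}\tag{6.10}$$

*Step 2: The vectors $f_{il}$ are nearly orthonormal.* We claim that
$$\max_l\big\|\bar X_S'Q_l\bar X_S-(\nu_l/N)I\big\|=o_p(1).\tag{6.11}$$
With probability tending to one, the smallest singular value of $E_0$ is at least $c\sqrt n$. The same then holds for every set of its columns. Also $\|\bar X_S\Gamma\|=o_p(\sqrt n)$, as in (5.5). Hence $Q_l$ differs by $o_p(1)$, uniformly in $l$, from the projection $Q_l^0$ defined in the same way from $E_0$.

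For a fixed unit vector $f$, the variable $f'Q_l^0f$ has a beta distribution with mean $\nu_l/N$. It deviates from this mean by more than $\delta$ with probability at most $Ce^{-c\delta^2n}$. A union bound over $l$ and over a $1/4$-net of $9^{k_1}=e^{o(n)}$ points in the span of $\bar X_S$, together with (C5), proves (6.11).

Choose $\zeta_n\to0$ so slowly that, with probability tending to one, the norm in (6.11) is at most $\zeta_n$ for every $l$. Call step $l$ *good* if this predictable inequality holds. At good steps, $\varphi_{il}=(1+o(1))\varphi_l$, and $F=(f_{il},\,i\in S)$ satisfies $F'F=I+o(1)$.

At a good step, let $\tilde f_{il}$ be the columns of $F(F'F)^{-1/2}$, so that $\|\tilde f_{il}-f_{il}\|=o(1)$. At other steps, use any predictable orthonormal vectors in the range of $Q_l$. The variables $\tilde g_{il}=\tilde f_{il}'g_l$ are then independent $N(0,1)$ over all $i$ and $l$. Hence
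$$H_i=\frac12\sum_l\varphi_l(\tilde g_{il}^2-1),\qquad i\in S,$$
are independent and identically distributed.

*Step 3: Coupling.* Define $d_{il}=\varphi_{il}^+(\chi_{il}-1)-\varphi_l(\tilde g_{il}^2-1)$ at good steps, and $d_{il}=0$ otherwise. Given the past, $d_{il}$ has mean zero and sub-exponential norm $O(\varphi_l)$. Its $L^4$ norm is $o(\varphi_l)$, because $\|g_l\|^2/\nu_l\to1$ in every $L^t$ and $\|\tilde f_{il}-f_{il}\|\to0$. So for each fixed $a>0$,
$$\mathbb E_le^{ad_{il}}\le1+a^2\,\mathbb E_l\,d_{il}^2e^{a|d_{il}|}\le1+o(\varphi_l^2).$$
By (6.9), $\mathbb P(\sum_ld_{il}>\delta\log k)\le k^{-a\delta+o(1)}$. Take $a=2/\delta$ and a union bound over $i$. From (6.10) we obtain, uniformly in $i\in S$,
$$\Lambda_i\le b^2\log k+H_i+o_p(\log k).$$

*Step 4: The weakest true variable.* By (6.9), $\log\mathbb Ee^{aH_i}=(a^2b^2+o(1))\log k$ for every real $a$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives, for fixed $x>0$,
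$$\mathbb P(H_i<-x\log k)\ge k^{-x^2/(4b^2)-o(1)}.$$
There are $k_1=k^{\vartheta^2+o(1)}$ independent copies. Hence $\min_iH_i\le(-2b\vartheta+o_p(1))\log k$. If $\vartheta\to0$, this follows directly from $H_i=O_p(\sqrt{\log k})$.

Since $0<b-\vartheta\le1-\varepsilon/2$,
$$\min_i\Lambda_i\le\{(b-\vartheta)^2-\vartheta^2+o_p(1)\}\log k\le(1-\varepsilon/2+o_p(1))\log k-\log k_*.\qquad\square$$

### 6.4. Proof of Lemma 5.4

The leverage condition gives $k_*=\operatorname{tr}P_{j_*}=o(n)$. There are $e^{o(n)}$ pairs $(j,i)$ to consider. Fix a small $\delta>0$.

For the lower bound, let $j'=j\cup j_*$. Then $Q_{jl}\ge Q_{j'l}$ and $(Q_{j'1})_{ii}=1-o(1)$. If $f_l$ is the normalized $i$-th column of $Q_{j'l}$, then
$$(Q_{j',l+1})_{ii}=(Q_{j'l})_{ii}\Big(1-\frac{(f_l'e_l)^2}{e_l'Q_{j'l}e_l}\Big).$$
By (3.1) and (3.3), outside an event of probability $e^{-cn}$ we have, for all $l$,
$$(f_l'e_l)^2\le\delta n,\qquad e_l'Q_{j'l}e_l\ge(1-\delta)(n-l),\qquad\sum_{t<l}\frac{(f_t'e_t)^2}{n-t}\le\delta-\log\Big(1-\frac ln\Big).$$
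Multiplying the factors gives $(Q_{jl})_{ii}\ge1-l/n-C\delta$. A union bound makes this uniform.

For the upper bound, let $Y_l=(y_1,\dots,y_{l-1})$, let $z'$ be its $i$-th row, and put $H=(Y_l'Y_l-zz'+\delta nI)^{-1}$. For every $j$,
$$(Q_{jl})_{ii}\le1-z'(Y_l'Y_l+\delta nI)^{-1}z=\frac1{1+z'Hz}.$$
The matrix $H$ is independent of $z$, and $\|H\|\le1/(\delta n)$. Apply (3.1) with deviation $\delta+(\mathbb Ez)'H(\mathbb Ez)$. It gives $z'Hz\ge\operatorname{tr}H-\delta$ outside an event of probability $e^{-cn}$.

Let $E_l$ be the noise part of $Y_l$. Since $M$ has rank at most $k_*$,
$$\operatorname{tr}H\ge\operatorname{tr}(E_l'E_l+\delta nI)^{-1}-\frac{2k_*}{\delta n}.$$
If $l/n\to y\in(0,1)$, the spectral distribution of $E_l'E_l/n$ converges to the Marchenko–Pastur law $F_y$ (Bai and Silverstein, 2010, Theorem 3.6). So the last trace converges in probability to $y\int(x+\delta)^{-1}dF_y(x)$, which tends to $y/(1-y)$ as $\delta\downarrow0$.

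Thus $(Q_{jl})_{ii}\le1-y+o_p(1)$, uniformly in $i$ and $j$. As $Q_{jl}$ decreases in $l$, a finite grid of values of $y$ gives uniformity in $l$. $\square$

## 7. Conclusion and discussion

Consistent selection in multivariate regression with many responses and unknown covariance has the sharp threshold (2.1). The criterion (1.2) attains it for every design, and no rule improves on it for orthogonal or Gaussian designs. The number of predictors enters only through $\log k$. The ratio $k/n$, which governs the behaviour of AIC and $C_p$, is therefore a feature of those rules and not of the problem.

The results have three limitations. First, the rule requires a search over subsets, as AIC does, and we do not know whether the threshold can be attained in polynomial time throughout the range considered. Second, Theorem 3.4 assumes sub-Gaussian errors, whereas Bai et al. (2022) need only four moments at their larger signal scale. Third, the case where $\log k$ is proportional to $p$ is not covered. There the moderate deviations used here become large deviations, and we expect a different formula.
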